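\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\mX}{\mathrm{X}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mI}{\mathrm{I}_n}
\newcommand{\E}{\mathbb{E}}

\newtheoremstyle{mystyle}{6pt}{6pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{mystyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{A Short Proof that Power-Expected-Posterior \\
Bayes Factors Agree with BIC \\ in Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Summary:} Fouskakis, Ntzoufras and Draper showed that Bayes factors
under the \textit{power-expected-posterior} prior with Jeffreys baseline
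(J-PEP) are asymptotically equivalent to BIC. Existing routes to this theorem
begin by calculating the density of the prior. We give a proof, directly from
the definition, that never needs this density. The imaginary data contribute
one chi-squared variable $V$, and the posterior draw contributes an
independent copy $U$. By scale invariance, the Bayes factor against the
reference model is then an average of $g$-prior Bayes factors over
$g = n(1+U/V)$. The theorem follows because this $g$ always exceeds $n$, and
is at most $2n$ with probability one half. The argument uses neither special
functions nor Stirling's formula. It gives an explicit error bound at every
sample size, and it identifies the constant term that BIC omits.

\vspace*{0.15in}
\noindent
\textit{Keywords:} Bayes factors; BIC; Consistency; Gaussian linear models;
$g$-prior; Imaginary data; Power-expected-posterior priors; Scale invariance

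\vspace*{0.15in}
\noindent
\textit{Note:} Abbreviations are collected after the Discussion.

\section{Introduction}

Improper priors leave Bayes factors undetermined. The expected-posterior
prior (EPP) of \citet{pb} repairs this by training every model on imaginary
data from one common distribution. \citet{fnd} proposed the
\textit{power-expected-posterior} (PEP) prior, in which the imaginary sample
may be as large as the real one but carries the weight of a single
observation. Their main theorem (their Theorem 1) states that, with the
Jeffreys baseline prior and for large $n$, any two Gaussian regression models
$M_\ell$ and $M_k$ other than the reference model satisfy
\begin{equation} \label{target}
-2 \log BF_{\ell k} \approx n \log \frac{RSS_\ell}{RSS_k}
+ (d_\ell - d_k) \log n = BIC_\ell - BIC_k \, .
\end{equation}
Here $d_\ell$ is the number of regression coefficients, $RSS_\ell$ is the
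residual sum of squares, and BIC is the criterion of \citet{schwarz}. The
corresponding result for intrinsic priors is due to \citet{cgmm}. In this
paper we give a short, self-contained proof of (\ref{target}).

Two comments on the scope of the paper are in order.

\begin{itemize}

\item
The original statement does not quantify the symbol $\approx$. We bound the
difference between the two sides of (\ref{target}) for all data with non-zero
residuals. When the ratios of residual sums of squares stay bounded (the
original argument treats them as fixed), the difference is $O(1)$, and we
determine it up to $o(1)$. It does not in general tend to zero.

\item
Our proof passes through the fact that J-PEP Bayes factors are mixtures of
$g$-prior Bayes factors. This fact is due to \citet{fn22}, and we do not
assume it. What we contribute is a derivation of it in a few lines, and an
equally brief passage from it to the theorem.

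\end{itemize}

The rest of this Section recalls the prior and reviews the earlier arguments.
Section \ref{sec-rep} obtains the mixture, Section \ref{sec-ml} evaluates the
one integral that is needed, and Section \ref{sec-limit} proves the theorem
and deduces consistency. Section \ref{sec-disc} contains closing comments.

\subsection{The J-PEP prior}

Each model $M_\ell$ in a finite collection $\mathcal{M}$ asserts that
$\bY \sim N_n(\mX_\ell \bb_\ell, \sigma_\ell^2 \mI)$, where $\mX_\ell$ has
full column rank $d_\ell < n$. A reference model $M_0$ with $d_0 \ge 1$,
usually the constant model, is nested in all the others. We write $\mH_\ell$
for the orthogonal projection onto the column space of $\mX_\ell$, and
$f_N(\cdot \, ; \bmu, \Sigma)$ for the $N_n(\bmu, \Sigma)$ density. For the
observed response $\by$ we put
\[
RSS_\ell = \| (\mI - \mH_\ell) \by \|^2, \qquad
\rho_\ell = \frac{RSS_0}{RSS_\ell} \ge 1, \qquad q_\ell = d_\ell - d_0 \, .
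\]
We assume $RSS_\ell > 0$, since otherwise BIC is undefined.

The baseline prior of $M_\ell$ is $c_\ell / \sigma_\ell^2$, with $c_\ell > 0$
arbitrary. As in the theorem of \citet{fnd}, the imaginary data $\by^*$ have
the same design as the real data, and the power parameter equals $n$. The
normalized power likelihood is therefore
$f_N(\by^*; \mX_\ell \bb_\ell, n \sigma_\ell^2 \mI)$. The resulting posterior
$\pi_\ell^N(\bb_\ell, \sigma_\ell^2 \mid \by^*)$ is the usual one for a linear
model with error variance $n \sigma_\ell^2$:
\begin{equation} \label{post}
\frac{\| (\mI - \mH_\ell) \by^* \|^2}{n \sigma_\ell^2} \;\Big|\; \by^*
\sim \chi^2_{n - d_\ell} \, , \qquad
\mX_\ell \bb_\ell \mid \sigma_\ell^2, \by^*
\sim N_n(\mH_\ell \by^*, \, n \sigma_\ell^2 \mH_\ell) \, .
\end{equation}
The J-PEP prior averages this posterior over the prior predictive measure of
$M_0$:
\begin{equation} \label{pep}
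\pi_\ell(\bb_\ell, \sigma_\ell^2) = c_0 \iint \left[ \int
\pi_\ell^N(\bb_\ell, \sigma_\ell^2 \mid \by^*) \,
f_N(\by^*; \mX_0 \bb_0, n \sigma_0^2 \mI) \, d\by^* \right]
d\bb_0 \, \frac{d\sigma_0^2}{\sigma_0^2} \, .
\end{equation}
We denote by $m_\ell(\by)$ the marginal likelihood of $M_\ell$ under
(\ref{pep}), so that $BF_{\ell k} = m_\ell(\by) / m_k(\by)$.

\subsection{Earlier approaches to the J-PEP Bayes factor}

The proof in \citet{fnd} is a summary of calculations given in full by
\citet{fn16}. These first integrate out $\by^*$, to find the prior density
conditional on $(\bb_0, \sigma_0^2)$. They then reduce an integral over
$(\bb_\ell, \sigma_\ell^2, \bb_0, \sigma_0^2)$ to a trigonometric one, using
matrix identities and polar coordinates. Finally they approximate the
integrand and apply Stirling's formula to its coefficient. That coefficient
has order $2^n \sqrt{n}$ and the integral is exponentially small. The integral
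therefore has to be estimated from both sides, whereas the summary in
\citet{fnd} checks only that it is finite.

The work closest to ours is \citet{fn22}, where the PEP prior is identified
as a Beta mixture of $g$-priors; see \citet{wlc} for the case of intrinsic
priors. The derivation in \citet{fn22} computes the predictive densities of
the sufficient statistics and expands a non-central chi-squared expectation as
a Poisson series. It recognizes the sum as Kummer's hypergeometric function,
and then applies an integral representation of that function. The next Section
takes the place of this calculation.

\section{A stochastic representation of the J-PEP prior}
\label{sec-rep}

Fix $(\bb_0, \sigma_0^2)$. The bracket in (\ref{pep}) is a proper
distribution, which can be sampled by drawing $\by^*$ and then drawing from
(\ref{post}). This two-stage reading is familiar from computation with EPPs
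\citep{pb}. We write the draws out explicitly.

Let $\be_1, \be_2, \be_3 \sim N_n(\boldsymbol{0}, \mI)$ and
$U \sim \chi^2_{n - d_\ell}$ be independent, and put
\[
\by^* = \mX_0 \bb_0 + \sqrt{n} \, \sigma_0 \, \be_1 \, , \qquad
V = \| (\mI - \mH_\ell) \be_1 \|^2 .
\]
Then $V \sim \chi^2_{n - d_\ell}$, and $V$ is independent of
$\mH_\ell \be_1$. Nesting gives $\mH_\ell \mX_0 = \mX_0$, so that
$\| (\mI - \mH_\ell) \by^* \|^2 = n \sigma_0^2 V$. A draw from (\ref{post}),
followed by a draw of the response from $M_\ell$, is thus
\[
\sigma_\ell^2 = \sigma_0^2 \, \frac{V}{U} \, , \qquad
\mX_\ell \bb_\ell = \mX_0 \bb_0 + \sqrt{n} \,
(\sigma_0 \mH_\ell \be_1 + \sigma_\ell \mH_\ell \be_2) \, , \qquad
\bY = \mX_\ell \bb_\ell + \sigma_\ell \, \be_3 \, .
\]
Given $(U, V)$, the scale $\sigma_\ell$ is a constant and the three Gaussian
terms are independent. Their covariance matrices add up to
$\sigma_\ell^2 \mI + n (\sigma_0^2 + \sigma_\ell^2) \mH_\ell$. Hence
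\begin{equation} \label{rep}
\bY \mid U, V \sim N_n \Big( \mX_0 \bb_0, \;
\sigma_0^2 \, \frac{V}{U} \, (\mI + G \, \mH_\ell) \Big) , \qquad
G = n \Big( 1 + \frac{U}{V} \Big) .
\end{equation}

By (\ref{pep}), we obtain $m_\ell(\by)$ by evaluating the density of
(\ref{rep}) at $\by$, averaging over $(U, V)$, and integrating against
$c_0 \, d\bb_0 \, d\sigma_0^2 / \sigma_0^2$. All integrands are non-negative,
and the law of $(U, V)$ does not involve $(\bb_0, \sigma_0^2)$. Tonelli's
theorem therefore lets us average over $(U, V)$ last. For fixed $(U, V)$, the
substitution $\sigma^2 = \sigma_0^2 V / U$ turns $d\sigma_0^2 / \sigma_0^2$
into $d\sigma^2 / \sigma^2$, and so
\begin{equation} \label{mix}
m_\ell(\by) = \E \, L_\ell(G) \, , \qquad
L_\ell(g) = c_0 \iint f_N \big( \by ; \mX_0 \bb_0, \,
\sigma^2 (\mI + g \mH_\ell) \big) \, d\bb_0 \, \frac{d\sigma^2}{\sigma^2} \, .
\end{equation}

\section{Marginal-likelihood evaluation}
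\label{sec-ml}

The function $L_\ell(g)$ is the marginal likelihood under a $g$-prior
\citep{zellner,liang}; we include the standard calculation. The matrix
$\mI + g \mH_\ell$ has determinant $(1+g)^{d_\ell}$ and inverse
$(\mI - \mH_\ell) + \mH_\ell / (1+g)$. By Pythagoras' theorem, the quadratic
form of this inverse at $\by - \mX_0 \bb_0$ equals
\[
Q + \frac{\| \mH_0 \by - \mX_0 \bb_0 \|^2}{1+g} \, , \qquad
Q = RSS_\ell + \frac{RSS_0 - RSS_\ell}{1+g}
= RSS_\ell \Big( 1 + \frac{\rho_\ell - 1}{1+g} \Big) .
\]
The Gaussian integral over $\bb_0$ contributes a constant multiple of
$\{ \sigma^2 (1+g) \}^{d_0/2}$. Rescaling $\sigma^2$ by $Q$ then gives
\[
L_\ell(g) \propto (1+g)^{-q_\ell/2} \int_0^\infty
(\sigma^2)^{-(n-d_0)/2} \, e^{-Q/(2\sigma^2)} \, \frac{d\sigma^2}{\sigma^2}
\propto (1+g)^{-q_\ell/2} \, Q^{-(n-d_0)/2} ,
\]
where the omitted constants are finite, positive and free of $\ell$ and $g$.
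For $\ell = 0$ the last expression is $RSS_0^{-(n-d_0)/2}$. Writing
$S = n / (1+G)$, we conclude from (\ref{mix}) that
\begin{equation} \label{bf}
BF_{\ell 0} = n^{-q_\ell/2} \, \rho_\ell^{(n-d_0)/2} \, J_\ell \, , \qquad
J_\ell = \E \left[ S^{q_\ell/2}
\Big( 1 + \frac{(\rho_\ell - 1) S}{n} \Big)^{-(n-d_0)/2} \right] .
\end{equation}

\section{Equivalence with BIC and consistency}
\label{sec-limit}

\begin{theorem} \label{main}
For any $M_\ell, M_k \in \mathcal{M}$, nested or not, let
$q = \max(q_\ell, q_k)$ and $\rho = \max(\rho_\ell, \rho_k)$. Then
\[
-2 \log BF_{\ell k} = n \log \frac{RSS_\ell}{RSS_k}
+ (d_\ell - d_k) \log n + R_{\ell k} \, ,
\]
where the remainder has the following properties.
\begin{enumerate}
\item[(a)] For every $n > \max(d_\ell, d_k)$,
\[
|R_{\ell k}| \le d_0 \log \rho + (\rho - 1) + q \log 3 + \log 4 \, .
\]
\item[(b)] As $n \to \infty$ with the dimensions fixed, and uniformly over
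designs and data with $\rho$ at most a given constant $C$,
\[
R_{\ell k} = (d_\ell - d_k) \log 2 + d_0 \log \frac{\rho_\ell}{\rho_k}
+ \frac{\rho_\ell - \rho_k}{2} + o(1) \, .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $BF_{\ell k} = BF_{\ell 0} / BF_{k0}$, equation (\ref{bf}) gives
$R_{\ell k} = \Delta_\ell - \Delta_k$, where
\[
\Delta_\ell = d_0 \log \rho_\ell - 2 \log J_\ell \, .
\]

(a) The variable $S = (1 + U/V + 1/n)^{-1}$ lies in $(0,1)$. It is at least
$1/3$ when $U \le V$, an event of probability $1/2$ by symmetry. Because
$1 + x \le e^x$, the second factor inside the expectation in (\ref{bf}) lies
between $e^{-(\rho_\ell - 1)/2}$ and $1$. Therefore
\[
\tfrac{1}{2} \, 3^{-q_\ell/2} \, e^{-(\rho_\ell - 1)/2} \le J_\ell \le 1 \, .
\]
Thus $\Delta_\ell$, and likewise $\Delta_k$, lies between $0$ and the stated
bound. This proves (a).

(b) We have $(1 + x/n)^{-(n-d_0)/2} \to e^{-x/2}$ uniformly for
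$x \in [0, C]$. Hence $J_\ell = \E \, h(S, \rho_\ell) + o(1)$, where
$h(s, r) = s^{q_\ell/2} e^{-(r-1)s/2}$ is bounded and uniformly continuous on
$[0,1] \times [1,C]$. The law of $S$ depends only on $n$ and $d_\ell$, and
$S \to 1/2$ in probability by the law of large numbers. So, uniformly,
\[
J_\ell = 2^{-q_\ell/2} \, e^{-(\rho_\ell - 1)/4} + o(1) \, .
\]
The leading term is bounded away from zero, and taking logarithms proves (b).
\end{proof}

Part (a) already establishes (\ref{target}). For bounded $\rho$ the two sides
differ by $O(1)$, and so their ratio tends to one whenever the BIC difference
diverges. Part (b) shows that $O(1)$ cannot be improved to $o(1)$. Nor can the
dependence on $\rho$ be dropped: since $\Delta_\ell \ge d_0 \log \rho_\ell$,
the remainder diverges if $\rho_\ell \to \infty$ while $\rho_k$ stays bounded.

It remains to check that $\rho$ is bounded in probability under sampling, and
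to deduce consistency. This is the usual argument for BIC, and it makes no
further use of the prior.

\begin{lemma} \label{cons}
Let $\bY = \bmu + \sigma \be$, with $\be \sim N_n(\boldsymbol{0}, \mI)$, and
let $n \to \infty$ with $\sigma > 0$ and the model dimensions fixed. Put
$\lambda_j = \| (\mI - \mH_j) \bmu \|^2 / n$, and suppose that $\lambda_0$ is
bounded. Then $R_{\ell k} = O_p(1)$ for all $M_\ell, M_k \in \mathcal{M}$. If
moreover $\bmu = \mX_T \bb_T$ for some $M_T \in \mathcal{M}$, then
$BF_{\ell T} \to 0$ in probability for every $M_\ell$ such that
$\liminf \lambda_\ell > 0$ or $d_\ell > d_T$.
\end{lemma}

\begin{proof}
In the expansion
\[
RSS_j = n \lambda_j + 2 \sigma \bmu^\top (\mI - \mH_j) \be
+ \sigma^2 \| (\mI - \mH_j) \be \|^2 ,
\]
the middle term has mean zero and variance
$4 \sigma^2 n \lambda_j \le 4 \sigma^2 n \lambda_0$. Hence
$RSS_j / n = \lambda_j + \sigma^2 + o_p(1)$. It follows that
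$\rho_j = O_p(1)$, and Theorem \ref{main}(a) gives $R_{\ell k} = O_p(1)$.

It now suffices to show that $BIC_\ell - BIC_T \to \infty$ in probability.
Since $\lambda_T = 0$, we have
$\log(RSS_\ell / RSS_T) = \log(1 + \lambda_\ell / \sigma^2) + o_p(1)$. This
settles the case $\liminf \lambda_\ell > 0$, because the penalty is only
$O(\log n)$. If $d_\ell > d_T$, let $\mH$ be the orthogonal projection onto
the span of the columns of $\mX_\ell$ and $\mX_T$ together. Then
\[
RSS_\ell \ge \| (\mI - \mH) \bY \|^2
= RSS_T - \sigma^2 \| (\mH - \mH_T) \be \|^2 = RSS_T - O_p(1) \, .
\]
So $n \log(RSS_\ell / RSS_T)$ is bounded below in probability, while
$(d_\ell - d_T) \log n \to \infty$.
\end{proof}

The consistency statement of \citet{fnd} assumes that the matrices
$\mX_T^\top (\mI - \mH_j) \mX_T / n$ have positive semi-definite limits
$\mathrm{A}_j$. In that case $\lambda_j \to \bb_T^\top \mathrm{A}_j \bb_T$, so
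$\lambda_0$ is bounded. Lemma \ref{cons} then gives consistency provided that
$\bb_T^\top \mathrm{A}_\ell \bb_T > 0$ for each rival model with
$d_\ell \le d_T$. Some identifiability condition of this kind has to be
understood in their statement. For example, let $M_T$ add to the constant
model $M_0$ the indicator of the first observation. Then $\mathrm{A}_0 = 0$
and $RSS_0 - RSS_T = O_p(1)$, so Theorem \ref{main} gives
$BF_{0T} \to \infty$ in probability.

\section{Discussion}
\label{sec-disc}

Most of the effort in earlier treatments goes into densities and normalizing
constants. Working with the random variables $U$ and $V$ avoids both. In
particular, the exponentially large coefficient and the exponentially small
integral of the original proof never appear separately. To see where they have
gone, put $\sin^2 \phi = V / (U+V)$, a Beta variable with both parameters
equal to $(n - d_\ell)/2$. Then $G = n / \sin^2 \phi$, and writing (\ref{bf})
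as an integral over $\phi$ returns the trigonometric formula of \citet{fnd}.
Its coefficient is twice the normalizing constant of the Beta density.

The proof also shows what each ingredient of the prior contributes.

\begin{itemize}

\item
The scale invariance of the baseline prior absorbs the difference between the
error variances of $M_0$ and $M_\ell$.

\item
The power parameter supplies the factor $n$ in $G$, and hence the BIC penalty
of $\log n$ per coefficient.

\item
The imaginary sample and the posterior draw contribute asymptotically equal
variances, so that $G/n \to 2$ in probability. This explains the further
penalty of $\log 2$ per coefficient in Theorem \ref{main}(b). It agrees with
the observation of \citet{fn22} that the prior variance is close to that of a
$g$-prior with $g = 2n$.

\end{itemize}

Like the theorem it proves, our argument concerns the Jeffreys baseline. The
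other baseline studied by \citet{fnd} has a proper Inverse-Gamma prior on the
variance, which is not scale invariant, and we make no claim about that case.

\section*{Abbreviations}

BIC = Bayesian information criterion; EPP = expected-posterior prior;
PEP = power-expected-posterior; J-PEP = the PEP prior built on the
independence Jeffreys baseline; RSS = residual sum of squares.

\end{document}
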